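# Optimal Recycling of Inner Samples and Fractional Multi-Level Monte Carlo for Nested Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Antithetic sampling lowers the variance of a nested Multi-Level Monte Carlo (MLMC) estimator without changing its expectation, whatever the payoff. We ask how far such a reduction can go. For variance decay rates $\beta\in(0,1)$, we find the smallest asymptotic product of variance and cost among all estimators with the same expectation and non-adaptive sample sizes, uniformly in the cost of an outer scenario. The lower bound is proved in the Gaussian model for bounded payoffs. It is attained, in general models, by a telescoping sum of fractional order. When inner sampling dominates the cost, every optimal estimator distributes its budget according to a generalized arcsine law, so no geometric hierarchy is optimal. For loss probabilities, the optimum is 5.33 times cheaper than antithetic MLMC with ratio 2. A simple oversampled level gains a factor 5.19 for both the standard and the weighted estimator, and comes within 3% of the lower bound.

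## 1 Introduction

Consider independent random variables $X$ and $U$ and a measurable function $F$ such that $Z:=F(X,U)$ is square integrable. Set $L:=\mathbb E[Z|X]$ and $Y:=f(L)$, where $f$ is measurable and $Y\in L^2$. Nested simulation estimates $\mathbb E[Y]$ when $L$ is accessible only through the inner samples $F(X,U_k)$, the $U_k$ being i.i.d. copies of $U$ independent of $X$.

**Definition 1.** For a finite non-empty set $S\subset\mathbb N$, let
$$\hat E_S:=\frac1{|S|}\sum_{k\in S}F(X,U_k),\qquad Y_S:=f(\hat E_S).$$
We write $\hat E_N$ and $Y_N$ when $S=\{1,\dots,N\}$. One outer scenario with $t$ inner samples costs $\tau+t$, where $\tau\ge0$.

This is the cost model of Boumezoued, Cherchali, Lemaire, Pagès and Truc [1]. The main example in risk management is $f=\mathbf 1_{(-\infty,u]}$, studied by Gordy and Juneja [2].

The MLMC method of Giles [3] and its weighted version ML2R, due to Lemaire and Pagès [4], combine unbiased estimates of $\mathbb E[Y_{2N}-Y_N]$. The standard and the antithetic [5, 6] constructions are
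$$\Delta Y^S_{2N}:=Y_{2N}-Y_N,\qquad \Delta Y^A_{2N}:=Y_{2N}-\tfrac12\big(Y_N+Y_{\{N+1,\dots,2N\}}\big).$$
Theorem 1 of [1] states that, for every $f$,
$$\mathrm{Var}[\Delta Y^A_{2N}]=\mathrm{Var}[\Delta Y^S_{2N}]-\tfrac12\mathbb E[\mathrm{Var}[Y_N|X]].\tag{1}$$
In the experiments of [1], where $f$ is an indicator, this divides the variance by about 2.

Identity (1) measures the benefit of one way of recycling inner samples. It leaves open what the best way is. *Among all estimators having the same expectation as a given Multi-level estimator, how small can the product of variance and cost be?*

The closest general theory is that of Schaden and Ullmann [7]. They characterize the best linear unbiased Multi-level estimator through an optimization problem, whose solution is implicit. Detommaso, Dodwell and Scheichl [8] allow a continuum of levels and read the telescoping sum as the fundamental theorem of calculus. We know of no explicit optimum for nested simulation.

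In this paper we answer the question when $\mathrm{Var}[\Delta Y^S_{2N}]\sim V(2N)^{-\beta}$ with $0<\beta<1$. Throughout,
$$\delta:=\frac{1-\beta}2,\qquad \gamma:=\frac{1+\beta}2,\qquad C_\beta:=\frac{\beta\,\Gamma(\delta)^2}{\Gamma(1-\beta)}.$$
First, we show that the antithetic gain depends only on $\beta$, and we introduce a level with a much larger gain (Theorem 1). Then we construct an unbiased estimator of $\mathbb E[Y_K]$ whose variance times cost is, up to an arbitrarily small relative error,
$$\Big(\sqrt{\tau\,\mathrm{Var}[Y]}+\sqrt{C_\beta VK^{1-\beta}}\Big)^2$$
as $K\to\infty$, uniformly in $\tau$ (Theorem 2). Finally, we prove that no estimator, linear or not, does better in the Gaussian model (Theorem 3), and we identify the only optimal distribution of sample sizes (Theorem 4).

Several tools are classical. Averaging over subsamples goes back to Hoeffding [9] and Blom [10], and was used for nested estimators by Nowozin [11]. Our coefficients are the Grünwald–Letnikov weights of fractional calculus [12]. The lower bound combines the Cramér–Rao inequality with a duality argument in the spirit of Elfving [13].

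Our results concern the framework of [1], in which sample sizes are fixed before sampling. Adaptive inner sampling [14] and preintegration [15] lie outside it and can improve the order of the complexity.

## 2 Multi-level Monte Carlo and the recycling of inner samples

In this section we define the class of competing estimators and state our variance assumption. We then compare three constructions of the levels.

### 2.1 Estimators with a prescribed expectation

Let $K$ be the finest inner sample size and $N_j:=\lceil K2^{-j}\rceil$, so that levels are counted from the finest one. The estimators of [1] have an expectation of the form
$$I_K:=\sum_{j\ge0}w^K_j\,\mathbb E[Y_{N_j}],\qquad \sum_j w_j^K=1,$$
where $w^K$ has finite support. We assume that $w^K$ converges in $\ell^1$ to some $w$ as $K\to\infty$, and we set
$$A_j:=w_0+\dots+w_j,\qquad \Lambda:=\sum_{j\ge0}w_j2^{-j\delta}.$$

For the standard MLMC, $w^K=(1,0,0,\dots)$ and $\Lambda=1$. For ML2R with weak error exponent $\alpha$ and a growing number of levels, formula (14) of [4] and dominated convergence give
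$$w_j=\frac{(-1)^jw_0}{\prod_{i=1}^j(2^{\alpha i}-1)},\qquad w_0=\prod_{i\ge1}(1-2^{-\alpha i})^{-1}.\tag{2}$$

**Definition 2.** Fix integers $t_1,\dots,t_J\ge1$ and draw $J$ independent scenarios, the $j$-th with $t_j$ inner samples. Let $T$ be a square integrable function of the values of these inner samples and of independent auxiliary randomness. We call $T$ *admissible* if $\mathbb E[T]=I_K$, and if this identity remains true when the law of $X$ is replaced by any law with a bounded density with respect to it. Its *effort* is
$$\mathcal E(T):=\mathrm{Var}[T]\sum_{j=1}^J(\tau+t_j).$$
We write $\mathcal E^*(K,\tau)$ for the infimum of the effort over admissible estimators.

All admissible estimators have the same bias. Reaching a root mean squared error $\varepsilon$ therefore costs $\mathcal E(T)/(\varepsilon^2-(I_K-\mathbb E[Y])^2)$, up to rounding of the numbers of scenarios.

Suppose that $T$ is a sum of independent empirical means of levels with variances $v_r$ and unit costs $c_r$. Allocating scenarios proportionally to $\sqrt{v_r/c_r}$ is optimal ([4], Lemma 3.5). In the limit of many scenarios it gives
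$$\sqrt{\mathcal E(T)}=\sum_r\sqrt{v_rc_r}.\tag{3}$$
We always use this allocation for Multi-level estimators.

### 2.2 Variance decay for pairs of subsamples

The conditional variance of $\hat E_S-\hat E_{S'}$ given $X$ equals $d(S,S')\,\mathrm{Var}[Z|X]$, where
$$d(S,S'):=\frac1{|S|}+\frac1{|S'|}-\frac{2|S\cap S'|}{|S||S'|}.$$

**Assumption $(\mathrm{Var}^*_\beta)$.** The $Y_N$ are square integrable and converge to $Y$ in $L^2$. There are $\beta\in(0,1)$ and $V>0$ such that, for every $\kappa\ge1$,
$$\mathrm{Var}[Y_S-Y_{S'}]=V\,d(S,S')^\beta+o(N^{-\beta})$$
as $N\to\infty$, uniformly over $N\le|S|,|S'|\le\kappa N$.

In particular $\mathrm{Var}[\Delta Y^S_{2N}]\sim V(2N)^{-\beta}$, so $V$ is the asymptotic value of the constant $V_1^S$ of [1].

We call *Gaussian model* the case where $X$ and $U$ are standard normal, $F(x,u)=x+\sigma u$ with $\sigma>0$, and $f$ is bounded. In this model the assumption only says that the usual rate is sharp.

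**Proposition 1.** In the Gaussian model, $(\mathrm{Var}^*_\beta)$ holds as soon as $\mathrm{Var}[\Delta Y^S_{2N}]\sim V(2N)^{-\beta}$ with $0<\beta<1$ and $V>0$.

*Proof.* See Appendix A.1. ∎

Proposition 2 below verifies the assumption for indicator functions with general inner noise.

We will use the measure $\mu$ on $(0,\infty)$ with density
$$\mu(\lambda):=\frac{V\beta}{2\Gamma(1-\beta)}\lambda^{-1-\beta},\qquad\text{for which}\qquad \int(1-e^{-s\lambda})\,d\mu=\frac V2s^\beta\quad(s\ge0).\tag{4}$$

### 2.3 Antithetic and oversampled levels

**Definition 3.** Draw one scenario with $t$ inner samples, and $m$ independent uniform permutations $\pi_1,\dots,\pi_m$ of $\{1,\dots,t\}$. For $k\le t$, let $\pi[k]:=\{\pi(1),\dots,\pi(k)\}$ and
$$\bar Y^t_k:=\frac1m\sum_{r=1}^mY_{\pi_r[k]}.$$

By exchangeability, $\mathbb E[\bar Y_k^t]=\mathbb E[Y_k]$. The next lemma gives all the variances we need.

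**Lemma 1.** Assume $(\mathrm{Var}^*_\beta)$. Fix finitely many reals $c_l$ with zero sum, and integers $k_l\le t$ depending on $K$ such that $K/k_l\to x_l\in(0,\infty)$ and $2K/t\to y>0$. Then
$$K^\beta\,\mathrm{Var}\Big[\sum_lc_l\bar Y^t_{k_l}\Big]\longrightarrow v+\frac{v'-v}m,$$
where $v':=-\frac V2\sum_{l,l'}c_lc_{l'}|x_l-x_{l'}|^\beta$ and
$$v:=-\frac V2\sum_{l,l'}c_lc_{l'}(x_l+x_{l'}-y)^\beta=\int\Big(\sum_lc_le^{-x_l\lambda}\Big)^2e^{y\lambda}\,d\mu.\tag{5}$$

*Proof.* Let $G^\pi:=\sum_lc_lY_{\pi[k_l]}$. Its conditional mean given $\pi$ is constant, and the $c_l$ sum to zero. Hence
$$\mathrm{Cov}(G^\pi,G^{\pi'})=-\frac12\sum_{l,l'}c_lc_{l'}\,\mathbb E\big[\mathrm{Var}[Y_{\pi[k_l]}-Y_{\pi'[k_{l'}]}\mid\pi,\pi']\big].$$
If $\pi'=\pi$, the two sets are nested and $Kd\to|x_l-x_{l'}|$.

If $\pi$ and $\pi'$ are independent, the size of the intersection is hypergeometric, with mean $k_lk_{l'}/t$ and variance $O(K)$. Then $Kd$ is bounded and tends to $x_l+x_{l'}-y$ in probability.

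By $(\mathrm{Var}^*_\beta)$, $K^\beta\,\mathrm{Cov}(G^\pi,G^{\pi'})$ tends to $v'$ in the first case and to $v$ in the second. Averaging over the $m^2$ pairs of permutations gives the limit. The integral form of $v$ follows from (4) and $\sum_lc_l=0$. ∎

**Definition 4.** For an integer $c\ge1$, the *oversampled level* is
$$\Delta Y^{(c)}_{2N}:=\bar Y_{2N}^{2cN}-\bar Y_N^{2cN}.$$
It has expectation $\mathbb E[Y_{2N}-Y_N]$ and costs $\tau+2cN$.

**Theorem 1.** Assume $(\mathrm{Var}^*_\beta)$. As $N\to\infty$,
$$\frac{\mathrm{Var}[\Delta Y^A_{2N}]}{\mathrm{Var}[\Delta Y^S_{2N}]}\to1-4^{\beta-1},\qquad \frac{\mathrm{Var}[\Delta Y^{(c)}_{2N}]}{\mathrm{Var}[\Delta Y^S_{2N}]}\to\kappa_c+\frac{1-\kappa_c}m,$$
where $\kappa_c:=(3-\frac2c)^\beta-\frac12(2-\frac2c)^\beta-\frac12(4-\frac2c)^\beta$.

*Proof.* For disjoint sets $S,S'$ of size $N$, we have $\mathbb E[\mathrm{Var}[Y_N|X]]=\frac12\mathrm{Var}[Y_S-Y_{S'}]\sim\frac V2(2/N)^\beta$. Inserting this in (1) gives the first limit. The second is Lemma 1 with $K=2N$, $(x_1,x_2)=(1,2)$, $(c_1,c_2)=(1,-1)$ and $y=2/c$. ∎

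**Remark 1.** For $\beta=\frac12$ the first limit is $\frac12$, which explains the factor observed in [1]. Moreover
$$\kappa_2=\sqrt2-\frac{1+\sqrt3}2\approx0.0482.$$
For large $m$, drawing twice the necessary number of inner samples thus divides the antithetic variance by about $10.4$, at no more than twice the cost.

## 3 A fractional Multi-level estimator

In this section $I_K=\mathbb E[Y_K]$. We replace the finest levels of the standard MLMC by many overlapping levels, and we bound the resulting effort.

### 3.1 Construction of the levels

A telescoping sum applies a first-order difference and then inverts it. We use a difference of order $\gamma$, in the variable $1/k$. Define positive numbers $a_i$ and $e_i$ by
$$\sum_{i\ge0}a_iz^i=(1-z)^{-\gamma},\qquad\sum_{i\ge0}e_iz^i=(1-z)^{-\delta}.$$
Since $\gamma+\delta=1$,
$$\sum_{i=0}^la_ie_{l-i}=1\qquad\text{for all }l\ge0.\tag{6}$$

**Definition 5.** Fix integers $n,p,m\ge1$. Let $M:=n(2^p-1)$, $x_l:=1+l/n$ and $k_l:=\lceil K/x_l\rceil$, so that $k_0=K$ and $k_M=N_p$. For $0\le i<M$, on one scenario with $2k_i$ inner samples, set
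$$G_i:=\sum_{l=i}^{M-1}e_{l-i}\big(\bar Y^{2k_i}_{k_l}-\bar Y^{2k_i}_{k_{l+1}}\big).$$
Let $q:=\lceil\gamma\log_2K\rceil$, with $K$ large enough that $q>p$. The *fractional estimator* $\hat I^{\mathrm{frac}}$ is the sum of independent empirical means of

1. the fractional levels $a_iG_i$, for $0\le i<M$;
2. the standard levels $Y_{N_j}-Y_{N_{j+1}}$, for $p\le j<q$;
3. the base level $Y_{N_q}$.

By (6),
$$\sum_{i<M}a_i\mathbb E[G_i]=\sum_{l<M}\mathbb E[Y_{k_l}-Y_{k_{l+1}}]=\mathbb E[Y_K-Y_{N_p}].$$
Hence $\hat I^{\mathrm{frac}}$ is admissible in every model. Its coefficients depend on the model only through $\beta$.

### 3.2 Effort of the fractional estimator

**Theorem 2.** Assume $(\mathrm{Var}^*_\beta)$ and let $\eta>0$. There exist $n,p,m$ such that, for all large $K$ and all $\tau\ge0$,
$$\sqrt{\mathcal E(\hat I^{\mathrm{frac}})}\le\big(\sqrt{\mathrm{Var}[Y]}+\eta\big)\sqrt\tau+\big(\sqrt{C_\beta V}+\eta\big)K^\delta.$$

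*Proof.* We bound the three groups of terms in (3). The $o(\cdot)$ terms refer to $K\to\infty$ and do not depend on $\tau$.

*Base level.* Since $N_q\asymp K^\delta$ and $Y_N\to Y$ in $L^2$, its contribution is at most $(\sqrt{\mathrm{Var}[Y]}+o(1))\sqrt\tau+o(K^\delta)$.

*Standard levels.* Their variances are $O(N_j^{-\beta})$. They contribute at most
$$C\sum_{p\le j<q}N_j^{-\beta/2}\big(\sqrt\tau+\sqrt{N_j}\big)\le o(1)\sqrt\tau+C'2^{-p\delta}K^\delta,$$
where $C'$ depends only on $\beta$ and $V$. We choose $p$ so that $C'2^{-p\delta}\le\eta/4$.

*Fractional levels.* By the Cauchy–Schwarz inequality, the square of their contribution is at most
$$\Big(\sum_{i<M}a_i\mathrm{Var}[G_i]\Big)\Big(\sum_{i<M}a_i(\tau+2k_i)\Big).\tag{7}$$
Lemma 1 applies to $G_i$ with $y=x_i$. It shows that $K^\beta\,\mathrm{Var}[G_i]\to v_i+O(1/m)$, with a constant depending on $n$ and $p$. Put $z:=e^{-\lambda/n}$, so that $e^{-x_l\lambda}=e^{-\lambda}z^l$. Formula (5) gives
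$$v_i=\int e^{-\lambda}z^i(1-z)^2\Big(\sum_{l<M-i}e_lz^l\Big)^2d\mu\le\int e^{-\lambda}z^i(1-z)^{2\gamma}\,d\mu.$$
We sum against $a_i$, and use $1-z\le\lambda/n$ and $\gamma-\beta=\delta$:
$$\sum_{i<M}a_iv_i\le\int e^{-\lambda}(1-z)^\gamma\,d\mu\le n^{-\gamma}\,\frac{V\beta\,\Gamma(\delta)}{2\Gamma(1-\beta)}.\tag{8}$$
For the cost, writing $1/x_i=\int_0^\infty e^{-sx_i}ds$ gives
$$\lim_{K\to\infty}\sum_{i<M}\frac{2a_ik_i}K=\sum_{i<M}\frac{2a_i}{x_i}\le2\int_0^\infty e^{-s}(1-e^{-s/n})^{-\gamma}ds.\tag{9}$$
As $n\to\infty$, $n(1-e^{-s/n})$ increases to $s$. By dominated convergence, the right side of (9) is equivalent to $2n^\gamma\Gamma(\delta)$. The product of the bounds (8) and (9) therefore tends to $C_\beta V$.

We take $n$ large and then $m$ large. The part of (7) containing $\tau$ is $O(K^{-\beta})\tau$. So the fractional levels contribute at most $o(1)\sqrt\tau+(\sqrt{C_\beta V}+\eta/2)K^\delta$ for large $K$. Adding the three bounds completes the proof. ∎

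## 4 Optimality among unbiased estimators

In this section we work in the Gaussian model under $(\mathrm{Var}^*_\beta)$, with general weights $w^K$. We prove a matching lower bound and then study the case of equality.

### 4.1 A lower bound on the effort

**Theorem 3.** Let $\eta>0$. For all large $K$ and all $\tau\ge0$,
$$\sqrt{\mathcal E^*(K,\tau)}\ge\big(\sqrt{\mathrm{Var}[Y]}-\eta\big)\sqrt\tau+\big(\sqrt{C_\beta V}\,|\Lambda|-\eta\big)K^\delta.$$

Together with Theorem 2, this answers the question of the introduction.

**Corollary 1.** For $I_K=\mathbb E[Y_K]$, as $K\to\infty$ and uniformly in $\tau\ge0$,
$$\mathcal E^*(K,\tau)\sim\Big(\sqrt{\tau\,\mathrm{Var}[Y]}+\sqrt{C_\beta VK^{1-\beta}}\Big)^2.$$

In particular, the effort is equivalent to $\tau\,\mathrm{Var}[Y]$, the value it would have if $L$ were observed with $X$, exactly when $\tau/K^{1-\beta}\to\infty$.

The proof of Theorem 3 rests on an information inequality. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal N(0,1))$. Let $(H_n)$ be the orthonormal Hermite polynomials, and $f_n:=\langle f,H_n\rangle$. Set
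$$\Psi_N(x):=\mathbb E[Y_N|X=x],\qquad \Psi:=\sum_jw_j^K\Psi_{N_j},\qquad W(\lambda):=\sum_jw_je^{-2^j\lambda}.$$
The squared correlation of $X$ and $\hat E_t$ is $t/(t+\sigma^2)$. For centred $h$, Mehler's formula therefore gives
$$\mathcal I_t(h):=\mathbb E\big[\mathbb E[h(X)|\hat E_t]^2\big]=\sum_{n\ge1}\langle h,H_n\rangle^2\Big(\frac t{t+\sigma^2}\Big)^n.\tag{10}$$

**Lemma 2.** For every admissible $T$ and every centred $h\in L^2(\mathcal N(0,1))$,
$$\langle h,\Psi\rangle^2\le\mathrm{Var}[T]\sum_{j=1}^J\mathcal I_{t_j}(h).$$

*Proof.* Both sides are continuous in $h$, so we may assume that $h$ is bounded. Multiply the law of $X$ by $1+sh$ with $s$ small. Admissibility gives
$$\mathbb E\Big[T\prod_j(1+sh(X_j))\Big]=I_K+s\langle h,\Psi\rangle.$$
Comparing the coefficients of $s$ yields $\langle h,\Psi\rangle=\mathbb E[T\sum_jh(X_j)]$.

In this expectation, $h(X_j)$ can be replaced by its conditional expectation given the inner samples of scenario $j$. By sufficiency, that conditional expectation depends only on their mean. The resulting variables are independent and centred, with variances $\mathcal I_{t_j}(h)$. The Cauchy–Schwarz inequality concludes. ∎

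We now look for a perturbation $h$ about which every sample size yields, at best, the same information per unit of cost. The next lemma is proved in Appendix A.2.

**Lemma 3.** Let $b$ be continuous with compact support in $(0,\infty)$, and define
$$h_K:=K^\gamma\sum_{n\ge1}b\Big(\frac{n\sigma^2}{2K}\Big)f_nH_n,\qquad \Phi_b(v):=v\int b^2e^{-2\lambda v}\,d\mu.$$
As $K\to\infty$:

1. $\langle h_K,\Psi\rangle=K^\delta\big(\int bW\,d\mu+o(1)\big)$;
2. $\mathcal I_t(h_K)=t\big(\Phi_b(K/t)+o(1)\big)$, uniformly in $t\ge1$.

*Proof of Theorem 3.* Choose $b$ with $b(\lambda)^2\mu(\lambda)\le2$. Then $\Phi_b\le1$.

Let $g:=\sum_{n=1}^{n_0}f_nH_n$, with $n_0$ fixed and large enough that $g\neq0$. Put $h:=\sqrt\tau\,g/\|g\|+h_K$. For large $K$, the Hermite expansions of $g$ and $h_K$ have disjoint supports. By (10) and Lemma 3,
$$\mathcal I_t(h)\le\tau+(1+o(1))\,t\qquad\text{uniformly in }t\ge1.$$
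Since $\Psi_N\to f$ in $L^2$ and $w^K\to w$ in $\ell^1$, we have $\Psi\to f$ in $L^2$. Thus $\langle g,\Psi\rangle\to\|g\|^2$. Lemmas 2 and 3 now give, for every admissible $T$,
$$\sqrt{\mathcal E(T)}\ge(\|g\|-o(1))\sqrt\tau+\Big(\int bW\,d\mu-o(1)\Big)K^\delta,$$
where the $o(1)$ terms depend neither on $T$ nor on $\tau$.

As $n_0\to\infty$, $\|g\|^2\to\mathrm{Var}[Y]$. Let $|b|$ increase to $\sqrt{2/\mu(\lambda)}$, with $b$ of the sign of $\Lambda$. Since $|W(\lambda)|\le\|w\|_1e^{-\lambda}$, the integral $\int bW\,d\mu$ tends to
$$\sqrt{\frac{V\beta}{\Gamma(1-\beta)}}\;\Big|\int_0^\infty W(\lambda)\lambda^{\delta-1}d\lambda\Big|=\sqrt{C_\beta V}\,|\Lambda|.\qquad∎$$

### 4.2 The optimal distribution of sample sizes

To an estimator with sample sizes $t_1,\dots,t_J$ we associate the probability measure
$$\nu_K:=\frac{\sum_jt_j\,\mathrm{Dirac}(t_j/2K)}{\sum_jt_j}.$$
It describes how the inner budget is shared among sample sizes.

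**Theorem 4.** Let $I_K=\mathbb E[Y_K]$ and $\tau=o(K^{1-\beta})$. If admissible estimators $T_K$ satisfy $\mathcal E(T_K)\sim\mathcal E^*(K,\tau)$, then $\nu_K$ converges weakly to the generalized arcsine law
$$\frac{y^{\delta-1}(1-y)^{-\delta}}{\Gamma(\delta)\Gamma(1-\delta)}\,\mathbf 1_{(0,1)}(y)\,dy.$$

*Proof.* Let $\nu$ be a limit point of $\nu_K$ on the compact space $[0,\infty]$, and set
$$D(\lambda):=\int_{(0,\infty)}\frac{e^{-\lambda/y}}{2y}\,\nu(dy),\qquad\text{so that}\qquad\int_0^\infty D(\lambda)\,d\lambda=\frac{\nu((0,\infty))}2\le\frac12.$$
The function $y\mapsto\Phi_b(1/(2y))$ is continuous on $[0,\infty]$ and vanishes at both ends. Lemmas 2 and 3 and Corollary 1 give, for every $b$ as in Lemma 3,
$$\Big(\int be^{-\lambda}d\mu\Big)^2\le C_\beta V\int b^2D\,d\mu.$$
This forces $\nu((0,\infty))>0$, so $D$ is positive and continuous on $(0,\infty)$.

Take $b=\chi e^{-\lambda}/D$, where $\chi$ is a continuous cut-off increasing to 1. We obtain $\int e^{-2\lambda}D^{-1}d\mu\le C_\beta V$. By (4) and the Cauchy–Schwarz inequality,
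$$\frac{C_\beta V}2=\Big(\int_0^\infty e^{-\lambda}\sqrt{\mu(\lambda)}\,d\lambda\Big)^2\le\int\frac{e^{-2\lambda}}{D}\,d\mu\;\int_0^\infty D\,d\lambda\le\frac{C_\beta V}2.$$
Equality holds throughout. Hence $\nu((0,\infty))=1$ and $D$ is proportional to $e^{-\lambda}\sqrt{\mu(\lambda)}$, that is,
$$2D(\lambda)=\frac{e^{-\lambda}\lambda^{\delta-1}}{\Gamma(\delta)}=\frac1{\Gamma(\delta)\Gamma(1-\delta)}\int_1^\infty e^{-\lambda s}(s-1)^{-\delta}ds.$$
Uniqueness of Laplace transforms and the substitution $s=1/y$ identify $\nu$. ∎

**Remark 2.** The limit has a positive density on $(0,1)$. A hierarchy whose successive sample sizes have ratios bounded away from 1 is therefore never asymptotically optimal, whatever its couplings and weights. An optimal estimator of $\mathbb E[Y_K]$ must also spend a positive share of its budget on scenarios with more than $K$ inner samples.

## 5 Application to the probability of large losses

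In this section $f=\mathbf 1_{(-\infty,u]}$. We verify our assumption under local conditions, and then compare the constants of the different estimators.

### 5.1 Variance decay for indicator functions

Let $\varsigma(X)^2:=\mathrm{Var}[Z|X]$.

**Proposition 2.** Suppose that $L$ has a density $\rho$ near $u$, and that a version of the conditional law given $L=\ell$ satisfies the following.

1. The quantity $\rho(\ell)\,\mathbb E[1+|Z-L|^3\mid L=\ell]$ is bounded for $\ell$ near $u$.
2. The finite measures $\rho(\ell)\,\mathbb P(\varsigma(X)\in\cdot\mid L=\ell)$ are weakly continuous at $\ell=u$.
3. The constant $V:=\sqrt{2/\pi}\,\rho(u)\,\mathbb E[\varsigma(X)\mid L=u]$ is positive.

Then $(\mathrm{Var}^*_{1/2})$ holds with this constant $V$.

*Proof.* See Appendix A.3. ∎

For the nested pair used by the standard level, a limit of this type appears in Crépey, Frikha, Louzi and Pagès ([16], Lemma 3.1). The conditions hold in the Gaussian model, so Theorems 3 and 4 apply to loss probabilities. The limit in Theorem 4 is then the $\mathrm{Beta}(\frac14,\frac34)$ law, and
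$$C_{1/2}=\frac{\Gamma(1/4)^2}{2\sqrt\pi}\approx3.708.$$

### 5.2 Comparison of the estimators

Fix $\tau$ and the coarsest sample size, and let the number of levels grow. This is the asymptotic regime of the complexity theorems in [1]. Suppose that the level of size $2N$ has cost $\sim2cN$ and variance $\sim vV(2N)^{-\beta}$. The weight of the $j$-th finest level tends to $A_j$, so (3) and dominated convergence give
$$\mathcal E\sim c\,v\,VK^{1-\beta}\Big(\sum_{j\ge0}|A_j|2^{-j\delta}\Big)^2.$$
When all $A_j\ge0$, the sum equals $\Lambda/(1-2^{-\delta})$. This is the case for the standard MLMC, and for the weights (2) with $\alpha=1$, for which $\Lambda^2\approx1.6241$. Theorems 1–3 yield Table 1.

| Construction | Standard MLMC | ML2R ($\alpha=1$) |
|---|---|---|
| Standard levels | 39.50 | 64.16 |
| Antithetic levels [1] | 19.75 | 32.08 |
| Levels of Definition 4, $c=1$ | 11.57 | 18.79 |
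| Levels of Definition 4, $c=2$ | 3.807 | 6.18 |
| Fractional estimator | 3.708 | – |
| Lower bound (Gaussian model) | 3.708 | 6.02 |

*Table 1: Limit of $\mathcal E/(V\sqrt K)$ for $\beta=\frac12$. For the new estimators, the value is approached as $m$, and for the fractional one also $n$ and $p$, become large.*

The biases agree within each column, so these ratios are also ratios of costs at a given precision $\varepsilon$. Indeed, rounding the numbers of scenarios adds $O(K)$ to the cost, which is negligible for $K=O(1/\varepsilon)$.

The fractional estimator divides the cost of antithetic MLMC by 5.33. The level $\Delta Y^{(2)}$ divides the cost of both antithetic MLMC and antithetic ML2R by 5.19, and is within 2.7% of the lower bound in both cases. We do not determine the exact optimum for ML2R inside this interval.

**Remark 3.** The standard MLMC can also be tuned by using a ratio $r>2$ and averaging $r$ disjoint coarse blocks, as in [5]. Under $(\mathrm{Var}^*_{1/2})$, the covariance identity in the proof of Lemma 1 gives the constant
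$$\frac{\sqrt{r-1}-\frac12(1-\frac1r)\sqrt{2r}}{(1-r^{-1/4})^2}.$$
Its minimum is about 4.87, near $r=18$. This remains 31% above the optimum.

**Remark 4.** As in [1], the cost counts only the simulation of scenarios and inner samples. Subsampling adds $O(m)$ additions per inner sample and, for the fractional levels, $O(mM)$ evaluations of $f$ per scenario, with $m$ and $M$ independent of $K$. It is intended for expensive inner samples, such as runs of an asset-liability model. The values in Table 1 are evaluations of asymptotic formulas, and we report no simulations. For moderate $K$ the base level is not negligible, and the overall gain should be expected to be smaller.

## A Appendix

### A.1 Proof of Proposition 1

For $r\in[0,2]$, let $(G,G')$ be a centred Gaussian pair with unit variances and $\mathrm{Var}[G-G']=r$. By Mehler's formula,
$$\omega(r):=\mathbb E[(f(G)-f(G'))^2]=2\sum_{n\ge1}f_n^2\big(1-(1-r/2)^n\big),\tag{11}$$
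which is non-decreasing in $r$. We claim that, uniformly over $|S|,|S'|\ge N$,
$$\mathrm{Var}[Y_S-Y_{S'}]^{1/2}=\omega\big(\sigma^2d(S,S')\big)^{1/2}+O(N^{-1/2}).\tag{12}$$

Assume $S\ne S'$ and take $r=\sigma^2d(S,S')\le2\sigma^2/N$. Put $\xi:=\hat E_S-\hat E_{S'}$ and $\zeta:=\frac12(\hat E_S+\hat E_{S'})$. Then
$$\mathrm{Var}[\xi]=r,\qquad\mathrm{Var}[\zeta]=1+O(1/N),\qquad\mathrm{Cov}(\xi,\zeta)=\frac{\sigma^2}2\Big(\frac1{|S|}-\frac1{|S'|}\Big).$$
Since $d(S,S')\ge\big|\,|S|^{-1}-|S'|^{-1}\big|$, we have $\mathrm{Cov}(\xi,\zeta)^2/r=O(1/N)$. Given $\xi$, the variable $\zeta$ is therefore normal with variance $1+O(1/N)$, and its conditional mean has second moment $O(1/N)$.

For the pair $(G,G')$, the difference has the same law as $\xi$. The half-sum is independent of the difference and has law $\mathcal N(0,1-r/4)$. The squared Hellinger distance between $\mathcal N(a,v)$ and $\mathcal N(0,v')$ is $O(a^2+(v-v')^2)$ for $v,v'$ near 1. Integrating over $\xi$ shows that the densities $p,p'$ of the two pairs satisfy $\|\sqrt p-\sqrt{p'}\|_2=O(N^{-1/2})$.

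The standard deviation of a bounded function $g$ under $p$ is $\min_{|c|\le\|g\|_\infty}\|(g-c)\sqrt p\|_2$. It changes by at most $2\|g\|_\infty\|\sqrt p-\sqrt{p'}\|_2$ when $p$ is replaced by $p'$. Taking $g(x,x')=f(x)-f(x')$ proves (12).

As $\beta<1$, the hypothesis and (12) give $\omega(\sigma^2/(2N))\sim V(2N)^{-\beta}$. By monotonicity,
$$\omega(\sigma^2s)\sim Vs^\beta\qquad\text{as }s\to0.\tag{13}$$
Inserting (13) in (12) gives the required expansion.

Finally, for $N\ge\sigma^2$ the densities of $L$ and $\hat E_N$ are at most $\sqrt2$ times that of $\mathcal N(0,2)$. Approximating $f$ in $L^2(\mathcal N(0,2))$ by bounded continuous functions shows that $Y_N\to Y$ in $L^2$. ∎

### A.2 Technical Lemmas for Section 4

Let $\mu_K$ be the measure with mass $K^\beta f_n^2$ at the point $n\sigma^2/(2K)$, for each $n\ge1$.

**Lemma 4.** The measures $\mu_K$ converge vaguely to $\mu$ on $(0,\infty)$.

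*Proof.* By (11), (13) and (4), for every $s>0$,
$$\int(1-e^{-s\lambda})\,d\mu_K=\tfrac12K^\beta\,\omega\big(2-2e^{-s\sigma^2/(2K)}\big)\longrightarrow\frac V2s^\beta=\int(1-e^{-s\lambda})\,d\mu.$$
Subtract the values at $s+1$ and at $s$. The Laplace transforms of $(1-e^{-\lambda})\mu_K$ then converge at every $s>0$ to that of $(1-e^{-\lambda})\mu$. Such convergence implies vague convergence of the measures ([17], XIII.1, Theorem 2a). ∎

**Lemma 5.** For $N>\sigma^2$ in the first estimate, and for all $N\ge1$ in the second,
$$\Big\|\Psi_N-\sum_{n\ge0}\Big(1-\frac{\sigma^2}N\Big)^{n/2}f_nH_n\Big\|=O(N^{-1/2}),\qquad\sum_{n\ge1}n\langle\Psi_N,H_n\rangle^2=O(N^{1-\beta}).$$

*Proof.* Put $s:=\sigma^2/N$. The value $\Psi_N(x)$ is the mean of $f$ under $\mathcal N(x,s)$. By Mehler's formula, the series is its mean under $\mathcal N(x\sqrt{1-s},s)$. These two laws are within $|x|\sqrt s$ in total variation, which gives the first estimate.

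The second sum equals $\|\Psi_N'\|^2$, and
$$\Psi_N'(x)=s^{-1/2}\,\mathbb E\big[(f(x+\sqrt s\,U)-\Psi_N(x))\,U\big].$$
Hence $\|\Psi_N'\|^2\le s^{-1}\mathbb E[\mathrm{Var}[Y_N|X]]$. This is $O(N^{1-\beta})$, as seen in the proof of Theorem 1. ∎

*Proof of Lemma 3.* By Lemma 4, $\|h_K\|^2=K\int b^2d\mu_K=O(K)$. For fixed $j$, Lemmas 4 and 5 give
$$\langle h_K,\Psi_{N_j}\rangle=K^\delta\int b(\lambda)\Big(1-\frac{\sigma^2}{N_j}\Big)^{K\lambda/\sigma^2}d\mu_K+O(1)=K^\delta\Big(\int be^{-2^j\lambda}d\mu+o(1)\Big).$$
The function $h_K$ involves only degrees $n\ge cK$, for some $c>0$. The second estimate of Lemma 5 therefore gives, uniformly in $j$,
$$|\langle h_K,\Psi_{N_j}\rangle|\le C\|h_K\|\,(N_j^{1-\beta}/K)^{1/2}\le C'K^\delta.$$
Since $w^K\to w$ in $\ell^1$, summing over $j$ proves the first claim.

For the second claim, let $\tilde t:=\sigma^2/\log(1+\sigma^2/t)$, so that $t\le\tilde t\le t+\sigma^2$. Formula (10) reads
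$$\mathcal I_t(h_K)=\tilde t\,v\int b^2e^{-2\lambda v}d\mu_K,\qquad v=K/\tilde t.$$
The functions $\lambda\mapsto v\,b(\lambda)^2e^{-2\lambda v}$, $v>0$, are uniformly bounded and equicontinuous, with a common compact support. By Lemma 4,
$$\mathcal I_t(h_K)=\tilde t\,\big(\Phi_b(K/\tilde t)+o(1)\big)\qquad\text{uniformly in }t.$$
The function $\Phi_b$ is continuous and tends to 0 at $0$ and at $\infty$, so it is uniformly continuous in $\log v$. For $t\ge\sqrt K$ we have $\tilde t/t\to1$ uniformly, and we may replace $\tilde t$ by $t$. For $t<\sqrt K$ the ratio $\tilde t/t$ is bounded, and both $\Phi_b(K/\tilde t)$ and $\Phi_b(K/t)$ are $o(1)$. ∎

### A.3 Proof of Proposition 2

Since $\hat E_N\to L$ almost surely and $\mathbb P(L=u)=0$, we have $Y_N\to Y$ in $L^2$.

Put $\xi:=\sqrt N(\hat E_S-L)$ and $\xi':=\sqrt N(\hat E_{S'}-L)$. Given $X$, this pair has covariance matrix $\varsigma(X)^2\Sigma_N$, where $\Sigma_N$ has diagonal entries $N/|S|$ and $N/|S'|$ and off-diagonal entry $N|S\cap S'|/(|S||S'|)$. By compactness, it suffices to treat sequences along which $\Sigma_N\to\Sigma$. Let $(G,G')\sim\mathcal N(0,\Sigma)$. Then $G$ and $G'$ have positive variances, and $\mathrm{Var}[G-G']=\lim Nd(S,S')$.

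Fix a small $r>0$. By Chebyshev's inequality, $\mathbb P(Y_S\ne Y_{S'},\,|L-u|>r)=O(1/N)$. Writing $\ell=u-y/\sqrt N$, we obtain
$$\sqrt N\,\mathbb P(Y_S\neq Y_{S'})=\int_{|y|\le r\sqrt N}\rho(\ell)\,\mathbb P\big(\mathbf 1_{\xi\le y}\ne\mathbf 1_{\xi'\le y}\mid L=\ell\big)\,dy+o(1).$$
Condition 1 and Chebyshev's inequality bound the integrand by $C\min(1,y^{-2})$.

Now fix $y\neq0$. Given $X$, the pair $(\xi,\xi')$ is a sum of at most $2\kappa N$ independent centred vectors. For a test function with bounded derivatives up to order three, Lindeberg's method replaces it by a Gaussian pair with the same covariance. The error is at most $CN^{-1/2}\mathbb E[|Z-L|^3\mid X]$.

By conditions 1 and 2, the measures $\rho(\ell)\,\mathbb P((\xi,\xi')\in\cdot\mid L=\ell)$ therefore converge weakly to $\rho(u)$ times the law of $(\varsigma G,\varsigma G')$. Here $\varsigma$ is independent of $(G,G')$ and has the law of $\varsigma(X)$ given $L=u$. The limit gives no mass to the lines $\{\xi=y\}$ and $\{\xi'=y\}$, so the integrand converges.

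Dominated convergence and Fubini's theorem give
$$\sqrt N\,\mathbb P(Y_S\neq Y_{S'})\longrightarrow\rho(u)\,\mathbb E[\varsigma]\,\mathbb E|G-G'|=V\lim\sqrt{Nd(S,S')}.$$
Finally, $\mathbb E[(Y_S-Y_{S'})^2]=\mathbb P(Y_S\ne Y_{S'})$, while $(\mathbb E[Y_S-Y_{S'}])^2\le\mathbb P(Y_S\ne Y_{S'})^2=O(1/N)$. The variance thus has the same expansion. ∎
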